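# On the Rate Cost of Joint Temporal Realism in Low-Latency Video Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal video codec can give every frame the correct distribution at twice the minimum mean squared error (MMSE), with no extra bits. We determine how many bits are needed, in the worst case over bounded sources, to obtain this guarantee for the *joint* distribution of the frames. For $T$ frames and $L$ frames of look-ahead, the answer is a tower of exponentials of height exactly $\lfloor (T-1)/(L+1)\rfloor$. This many bits suffice for every source in every dimension, up to an arbitrarily small additive distortion. They are necessary for a stationary first-order Markov source, however the encoder is designed and its rate allocated.

We also find the worst-case rate-distortion-perception tradeoff when realism is approximate and is tested on short windows. The perception loss that can be guaranteed at $R$ bits per frame decays as $1/\log^* R$, where $\log^*$ is the iterated logarithm. We obtain the leading constant for total variation and the order for the Wasserstein distance. Finally, for a camera zooming into a self-similar Gaussian scene, framewise realism needs a bounded number of bits per frame, whereas joint realism needs a constant number of bits per pixel.

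## 1 Introduction

Generative codecs are trained to keep the distortion small while matching the distribution of the source. For images, the cost of the second requirement is bounded. A decoder that samples from the posterior is perfectly realistic and has twice the MMSE [2, 3]. This *factor-of-two bound* holds for every source and encoder, and it is one reason why a representation designed for squared error can also serve a generative decoder [4].

Salehkalaibar, Phan, Chen, Yu and Khisti [1] asked what becomes of this bound in low-latency video. They compared a perception loss function (PLF) on framewise marginal distributions (PLF-FMD) with one on the joint distribution of the frames (PLF-JD). They proved the bound for PLF-FMD. For PLF-JD they discovered *error permanence*: a decoder that must stay consistent with its own output may be unable to repair an early mistake. Their counterexample to the bound spends no bits on the first frame. It therefore leaves open whether a better encoder restores the bound, and at what rate. They also proposed studying exact framewise realism combined with a small joint loss.

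We answer both questions in the worst case over all bounded sources. The contributions are these.

- *The rate that restores the factor of two.* Any encoder using $r$ bits per frame can be refined so that a decoder with look-ahead $L$ attains perfect joint realism at twice the MMSE plus $\epsilon$. The refinement has the size of a tower of $\lfloor (T-1)/(L+1)\rfloor$ exponentials, independent of the source and its dimension. No code can lower this height (Theorems 2 and 3).

- *The worst-case tradeoff.* Suppose each window of $w+1$ frames must be within total variation $P$ of the source. For large $R$ and $r$, the worst-case distortion in excess of twice the MMSE, as a fraction of the largest possible error, is
$$\Big(1-\frac{(L+1)\,P\log^*R}{w}\Big)_+ .$$
The codes attaining it have exact framewise realism. Thus even a test on pairs of frames has a tower-type cost (Theorems 4 and 5).

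- *A zooming camera.* For a stationary model of zooming into a Gaussian scene, we nearly determine the distortion-rate function under perfect joint realism. Without look-ahead it is essentially that of white noise, whatever the spatial spectrum. Each frame of look-ahead halves the required rate (Theorem 6).

### Related Work

*Sequential compression with perception constraints.* For first-order Markov sources, [1] approximates the rate-distortion-perception (RDP) region by an optimization over auxiliary variables and evaluates it for scalar Gauss–Markov sources. Freirich, Michaeli and Meir [5] study causal filtering with perfect joint realism in linear Gaussian models. Later papers avoid error permanence by changing the loss [6, 7], or minimize the sum rate under a Kullback–Leibler constraint [8]; see the survey [9]. Look-ahead in the classical rate-distortion setting is treated in [10, 11]. We know of no earlier source-independent bound on the rate that restores the factor of two under PLF-JD, and of no tower-type converse.

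*Filtrations and nested distributions.* Our encoder quantizes iterated conditional distributions. These objects go back to Vershik [12] and to Hoover and Keisler [13], and their compactness and finite approximation are developed in [14]. Our hard source adapts a finite-field Markov chain of Tsirelson, presented and simplified by Ceillier and Leuridan [15]. In that chain, variables two steps apart are independent, yet two copies cannot be brought together by a coupling that is non-anticipative in both directions. Here causality is one-sided, the output law may be inexact, and the chain must gain one exponential per step to match the code. Our zoom model is a stationary, finite-resolution relative of the split-word process [12, 16]. Random camera motion over a random scene was used as a video model in [17].

## 2 System Model

A source is a sequence of random frames $X_1,X_2,\dots$ in a Borel set $\mathcal X\subset\mathbb R^d$. Except in Section 5, $\mathcal X$ has diameter at most $1$, and $d$ is arbitrary. We write $X^j=(X_1,\dots,X_j)$ and take logarithms to base $2$.

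The terminals share a random variable $K$ independent of the source. Any private randomness may be included in $K$. A *code with look-ahead $L$* consists of measurable maps
$$M_j=f_j(X^{j+L},K)\in\{0,1\}^*,\qquad \hat X_j=g_j(M^j,K)\in\mathbb R^d .$$
For a video of $T$ frames, $j+L$ is truncated at $T$. The case $L=0$ is the model of [1]. Throughout, $\lambda=L+1$.

The rates and distortions are $R_j=\mathbb E[\mathrm{length}(M_j)]$ and $D_j=\mathbb E\|X_j-\hat X_j\|^2$. Each $M_j$ is prefix-free given $(M^{j-1},K)$, so
$$H(M^j\mid K)\le R_1+\dots+R_j. \tag{1}$$
The *average* of a sequence $(u_j)$ means $\limsup_T T^{-1}\sum_{j\le T}u_j$.

Following [1], a code satisfies *0-PLF-FMD* if $P_{\hat X_j}=P_{X_j}$ for all $j$, and *0-PLF-JD* if $P_{\hat X^j}=P_{X^j}$ for all $j$. Total variation distance $d_{\rm TV}$ takes values in $[0,1]$.

**Definition 1 (Reference encoder).** An $r$-bit reference encoder is any sequence of messages $Y_j=y_j(X^j,K)\in\{0,1\}^r$. Its MMSE is $D_j^*=\mathbb E\|X_j-\mathbb E[X_j\mid Y^j,K]\|^2$.

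Using only these messages, distortion $2D_j^*$ is achievable causally under 0-PLF-FMD [1]. It is also achievable offline under 0-PLF-JD, by posterior sampling. We study the cost of requiring low latency and joint realism together. Define
$$\operatorname{tow}_0(x)=x,\qquad \operatorname{tow}_{h+1}(x)=2^{\operatorname{tow}_h(x)},\qquad \log^*R=\min\{h\ge0:\operatorname{tow}_h(1)\ge R\}.$$

## 3 Rate and Distortion for Zero Perception Loss

### 3.1 A Fixed Encoder

We first identify what obstructs the factor of two. For an encoder with $L=0$, let
$$\delta_i=\mathbb E\,d_{\rm TV}\big(P_{M_{i+1}\mid X^i,K},\,P_{M_{i+1}\mid M^i,K}\big).$$
This measures how much better the past frames predict the next message than the past messages do.

**Theorem 1.** *Every encoder with $L=0$ has a decoder that satisfies 0-PLF-JD and*
$$D_j\le 2\,\mathbb E\|X_j-\mathbb E[X_j\mid M^j,K]\|^2+\sum_{i<j}\delta_i\qquad\text{for all } j.$$

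*Proof:* See Appendix A.

By Pinsker's inequality, $\delta_i^2\le\frac{\ln 2}{2}I(M_{i+1};X^i\mid M^i,K)$. So the factor of two holds at any rate, provided new messages reveal nothing new about old frames.

### 3.2 A Refined Encoder

We can make $\delta_i$ small by adding a forecast of $M_{i+1}$ to $M_i$. The forecast is then part of a message and must itself be forecast one step earlier. Each such step costs an exponential.

**Theorem 2.** *Fix $T$, $L$ and $\epsilon\in(0,1)$, and let $h=\lfloor (T-1)/\lambda\rfloor$. For every source and $r$-bit reference encoder, some code with look-ahead $L$ satisfies 0-PLF-JD on $T$ frames, has $D_j\le 2D_j^*+\epsilon$ for all $j\le T$, and sends at most*
$$\operatorname{tow}_h\big(\lambda r+\lceil\log(1/\epsilon)\rceil+5\big)$$
*bits in total.*

*Proof:* See Appendix B.

**Remark 1 (One representation for all decoders).** The refined messages contain the reference messages. The same bitstream therefore supports an MMSE decoder, a 0-PLF-FMD decoder and a 0-PLF-JD decoder.

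### 3.3 A Converse for First-Order Markov Sources

The next result shows that every one of these exponentials is needed. From here on, $r$ is a positive multiple of $4$ and
$$\gamma=2^{\,2-r/4}.$$

**Theorem 3.** *For all $L$, $r$ and $\eta\in(0,1)$, there is a stationary first-order Markov source with the following properties.*

*(i) For every $s$, the frames up to time $s$ are independent of the frames from time $s+2\lambda$ onward.*

*(ii) Some $r$-bit reference encoder has $D_j^*\le\eta/4$. Some code with look-ahead $L+1$ satisfies 0-PLF-JD with $D_j\le\eta$, $R_1=(\lambda+1)r$, and $R_j=r$ for $j\ge2$.*

*(iii) For every code with look-ahead $L$ and every $j$, with $h=\lfloor (j-1)/\lambda\rfloor$,*
$$D_j\ge(1-\eta)\left(1-\gamma-d_{\rm TV}(P_{X^j},P_{\hat X^j})-\frac{1+R_1+\dots+R_{j-h\lambda}}{4\operatorname{tow}_h(r/4)}\right).$$

*Proof:* See Appendix C.

Consider $L=0$. The source forgets its past completely in two steps, and only $R_1$ appears in (iii). If $R_1$ is finite, every 0-PLF-JD code has $\liminf_j D_j\ge(1-\eta)(1-\gamma)$, however large its later rates are. A decoder that ignores the messages already has $D_j\le1$. Yet one frame of look-ahead gives distortion $\eta$ at $r$ bits per frame.

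Let $B^*(T,L,r,\epsilon)$ be the supremum, over sources and $r$-bit reference encoders, of the infimum of $R_1+\dots+R_T$ over codes with look-ahead $L$ that satisfy 0-PLF-JD and $D_j\le2D_j^*+\epsilon$ for all $j\le T$.

**Corollary 1.** *For $r\ge20$, $0<\epsilon\le1/4$ and $h=\lfloor (T-1)/(L+1)\rfloor$,*
$$\operatorname{tow}_h(r/4)\le B^*(T,L,r,\epsilon)\le\operatorname{tow}_h\big(\lambda r+\lceil\log(1/\epsilon)\rceil+5\big).$$

*Proof:* See Appendix C.

## 4 Worst-Case Rate-Distortion-Perception Tradeoff

Practical discriminators see only a few frames and tolerate some mismatch. We now allow both relaxations, for a video of unlimited length. For $w\ge1$, the *window loss* of a code is
$$\sup_j d_{\rm TV}\big(P_{X_j\dots X_{j+w}},\,P_{\hat X_j\dots\hat X_{j+w}}\big).$$
Its *excess distortion* is the average of $D_j-2D_j^*$.

**Definition 2 (Worst-case RDP function).** Fix $r$, $L$ and $w$. Let $\mathcal E(R,P)$ be the supremum, over sources and $r$-bit reference encoders, of the infimum of the excess distortion over codes with look-ahead $L$, average rate at most $R$ and window loss at most $P$.

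**Theorem 4.** *For all $R$ and $P$,*
$$\mathcal E(R,P)\ge1-\gamma-\Big\lceil\frac{\lambda(\log^*R+1)}{w}\Big\rceil P-(R+1)2^{-R}. \tag{2}$$
*Moreover, for fixed $x>0$ and $P_R=xw/(\lambda\log^*R)$,*
$$(1-x)_+-\gamma\le\liminf_{R\to\infty}\mathcal E(R,P_R)\le\limsup_{R\to\infty}\mathcal E(R,P_R)\le(1-x)_+ .$$
*The upper bound is attained by codes that also satisfy 0-PLF-FMD and send at most $R$ bits in every frame.*

*Proof:* See Appendix D.

The gap $\gamma$ is exponentially small in $r$. The codes use groups of pictures with a random offset and apply Theorem 2 within each group. In the worst case, then, restarting every $(L+1)\log^*R$ frames is asymptotically the best way to keep the factor of two.

**Remark 2 (Other divergences).** Let $\phi$ be a divergence satisfying data processing. Suppose $\psi(p)=\phi(\mathrm{Ber}(0),\mathrm{Ber}(p))$ is finite and strictly increasing on $[0,1)$. Then Theorem 4 holds, for $P<1$, with the window constraint $\phi\le\psi(P)$. Indeed, each output window of our codes is a mixture with weight at least $1-P$ on the true law, so $\phi\le\psi(P)$. The converse uses only that events which are null for a source window have output probability at most $P$, and $\phi\le\psi(P)$ implies this. The Jensen–Shannon divergence, the Hellinger distance and $\mathrm{KL}(P_X\|P_{\hat X})$ are examples.

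The Wasserstein distance used in [1] ignores small perturbations, so one might expect it to avoid the tower. It does not. Let $P_W(R)$ be the infimum of the numbers $P$ with the following property. For every source and $r$-bit reference encoder, some code with look-ahead $L$ and average rate at most $R$ has excess distortion at most $1/16$ and
$$\sup_j W_2^2\big(P_{X_j\dots X_{j+w}},P_{\hat X_j\dots\hat X_{j+w}}\big)\le P .$$

**Theorem 5.** *Let $r\ge20$. Then*
$$\frac1{192\,\lambda(\log^*R+1)}\le P_W(R)\le\frac{w(w+1)}{\lambda\log^*R},$$
*where the first inequality holds for $R\ge11$ and the second for all sufficiently large $R$.*

*Proof:* See Appendix D.

## 5 Zooming Gaussian Scene: RDP Tradeoff

The converses above rest on one mechanism. The decoder must commit to faint details before anyone knows which of them will become prominent. This also happens when a camera zooms.

Fix integers $m\ge2$ and $c\ge1$, and positive weights with $\sum_{k<m}\sigma_k^2=1$. The scene consists of independent vectors $A_v\sim\mathcal N(0,I_c)$ indexed by finite binary words $v$. The camera follows independent fair bits $b_1,b_2,\dots$, independent of the scene. With $v_t=b_1\cdots b_{t-1}$, the frame at time $t$ is
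$$X_t=\Big(\frac{\sigma_{|u|}}{\sqrt{c\,2^{|u|}}}\,A_{v_tu}\Big)_{|u|<m}\in\mathbb R^d,\qquad d=c(2^m-1).$$

The coordinates can be read as Haar coefficients of a $c$-channel signal with energy $\sigma_k^2$ in octave $k=|u|$. The next frame magnifies a random half of the current one and gains a new finest octave. The source is stationary and first-order Markov, and each frame is Gaussian.

Let
$$\Delta(\rho)=2-2\sqrt{1-2^{-2\rho}} .$$
This is the distortion of unit white Gaussian noise at $\rho$ bits per sample under perfect realism [4].

**Theorem 6.** *Let $0\le L<m$, $N=c\,2^{m-1-L}$, $s=\sum_{k<m-L}\sigma_k^2$ and $\rho>0$.*

*(i) Every 0-PLF-JD code with look-ahead $L$ and average rate at most $N\rho$ has average distortion at least $s\,\Delta(\rho+1/c)$.*

*(ii) Some 0-PLF-JD code with look-ahead $L$ and average rate at most $N\rho+\log(N\rho+1)+6$ has average distortion at most $s\,\Delta(\rho)+2(1-s)$.*

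*(iii) For every $1\le k_0\le m$, some 0-PLF-FMD code without look-ahead has rate at most $c2^{k_0}\rho+\log(c2^{k_0}\rho+1)+5$ and distortion at most $\Delta(\rho)+2\sum_{k\ge k_0}\sigma_k^2$ in every frame.*

*Proof:* See Appendix E.

For $L=0$ we have $s=1$. The bounds (i) and (ii) then do not depend on the spectrum, and they meet as $c\to\infty$. Joint realism removes the gain of transform coding.

For example, take $\sigma_k^2\propto2^{-k}$, fix $c$, and fix a target distortion $0<D<2-\sqrt3=\Delta(1)$. Under 0-PLF-FMD the required rate stays bounded as the resolution $d$ grows. Under 0-PLF-JD it is $\Theta(d\,2^{-L})$ whenever $m-L$ exceeds a constant depending on $D$.

## 6 Conclusions

The factor-of-two bound extends to joint temporal realism for every bounded source, at a rate that does not depend on the source. In the worst case that rate gains one exponential for every $L+1$ frames. Short windows and approximate realism replace the length of the video by $w/P$, but the tower remains. Short source memory does not prevent it either. Extra look-ahead, in contrast, can remove a loss that no finite rate removes, and in the zoom model it reduces the rate geometrically.

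## Appendix A: Distortion Analysis for a Fixed Encoder

**Lemma 1.** *Let $C,U_1,U_2,\dots$ take values in standard Borel spaces, and let $Z_b=z_b(C,U^b)$ take countably many values. Put*
$$\delta_b=\mathbb E\,d_{\rm TV}(P_{Z_{b+1}\mid C,U^b},P_{Z_{b+1}\mid C,Z^b}).$$
*One can generate $\hat U_b$ successively from $(C,Z^b)$ and independent randomness so that $(C,\hat U^b)$ has the law of $(C,U^b)$ for every $b$. Moreover, for every measurable $\mathcal X$-valued map $x$, the variables $X=x(U^b)$ and $\hat X=x(\hat U^b)$ satisfy*
$$\mathbb E\|X-\hat X\|^2\le2\,\mathbb E\|X-\mathbb E[X\mid C,Z^b]\|^2+\sum_{i<b}\delta_i .$$

*Proof.* Suppose $\hat U^b$ has been generated, where $b\ge0$. Define
$$p=P_{Z_{b+1}\mid C,Z^b}(\cdot\mid C,Z^b),\qquad q=P_{Z_{b+1}\mid C,U^b}(\cdot\mid C,\hat U^b).$$
Since $\hat U^b$ uses only $(C,Z^b)$ and independent randomness, $p$ is also the law of $Z_{b+1}$ given $(C,Z^b,\hat U^b)$.

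Pass $Z_{b+1}$ through the channel of a maximal coupling of $p$ and $q$. Given $(C,Z^b,\hat U^b)$, the output $\hat Z_{b+1}$ has law $q$ and differs from $Z_{b+1}$ with probability $d_{\rm TV}(p,q)$. Then draw
$$\hat U_{b+1}\sim P_{U_{b+1}\mid C,U^b,Z_{b+1}}(\cdot\mid C,\hat U^b,\hat Z_{b+1}).$$
By induction, $(C,\hat U^{b+1},\hat Z^{b+1})$ has the law of $(C,U^{b+1},Z^{b+1})$.

For $b=0$ we have $p=q$, so $\hat Z_1=Z_1$. For $b\ge1$, on the event $\hat Z^b=Z^b$ we may replace $Z^b$ by $\hat Z^b$ in $p$. After this replacement, $d_{\rm TV}(p,q)$ has expectation $\delta_b$, by the equality of laws. So the first disagreement occurs at step $b+1$ with probability at most $\delta_b$, and
$$\Pr(\hat Z^b\ne Z^b)\le\sum_{i<b}\delta_i .$$

Let $\mu(C,Z^b)=\mathbb E[X\mid C,Z^b]$. Given $(C,Z^b)$, the variables $X$ and $\hat X$ are independent. Hence
$$\mathbb E\|X-\hat X\|^2=\mathbb E\|X-\mu(C,Z^b)\|^2+\mathbb E\|\hat X-\mu(C,Z^b)\|^2 .$$
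The last integrand is at most $1$, because $\mu$ lies in the closed convex hull of $\mathcal X$. The last term is therefore at most
$$\mathbb E\|\hat X-\mu(C,\hat Z^b)\|^2+\Pr(\hat Z^b\ne Z^b).$$
By the equality of laws, this expectation equals $\mathbb E\|X-\mu(C,Z^b)\|^2$. ∎

Theorem 1 is the case $C=K$, $U_b=X_b$, $Z_b=M_b$.

## Appendix B: Construction of the Refined Encoder

We prove Theorem 2 for frames $s+1,\dots,s+T$, assuming that both terminals know $C=(K,Y^s)$. The theorem is the case $s=0$. Appendix D uses general $s$.

*Quantizing a distribution.* Let $0<\theta\le1$ and $g=k\lceil1/\theta\rceil$. Every distribution on $k$ points is within total variation $\theta$ of one whose entries are multiples of $1/g$. The number of such distributions is at most
$$\binom{g+k}{k}\le\big(e(1+\lceil1/\theta\rceil)\big)^k\le(9/\theta)^k. \tag{3}$$

*Encoding.* Split the frames into $B=h+1$ consecutive blocks of length $\lambda$, the last possibly shorter. Let $Y_{(b)}$ be the reference messages of block $b$. Let $U_b$ consist of $Y_{(b)}$ and the frames of that block.

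Define labels backward, starting from $Z_B=Y_{(B)}$. For $i=1,\dots,h$ and $b=B-i$, let $Q_b$ be the quantization of $P_{Z_{b+1}\mid C,U^b}$ with accuracy $\theta_i=\epsilon2^{-i-1}$, and set
$$Z_b=(Y_{(b)},Q_b).$$
The label $Z_b$ is a function of $(C,U^b)$. With look-ahead $L$, it can be sent at the first frame of block $b$.

*Decoding.* The law $P_{Z_{b+1}\mid C,Z^b}$ is an average of laws within $\theta_i$ of $Q_b$, so it too is within $\theta_i$ of $Q_b$. Thus $\delta_b\le2\theta_i$ and $\sum_b\delta_b\le\epsilon$. Apply Lemma 1 and output the frames contained in $\hat U_b$. Their joint law is exact. If frame $j$ lies in block $b$, then $(C,Z^b)$ determines $(K,Y^j)$. Hence $D_j\le2D_j^*+\epsilon$.

*Rate.* Let $\kappa=\lceil\log(1/\epsilon)\rceil+5$. By (3), $Z_{B-i}$ can be written with $\ell_i$ bits, where
$$\ell_0=\lambda r,\qquad \ell_i=\lambda r+(i+\kappa)2^{\ell_{i-1}}\le(i+\kappa+1)2^{\ell_{i-1}} .$$
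Put $t_i=\ell_0+\dots+\ell_i+i+\kappa$. For $i\ge1$ and $y=i-1+\kappa\ge5$, we have $\ell_{i-1}\le t_{i-1}-y$. Therefore
$$t_i\le t_{i-1}+1+(y+2)2^{-y}\,2^{t_{i-1}}\le2^{t_{i-1}} .$$
The total length is at most $t_h\le\operatorname{tow}_h(\lambda r+\kappa)$. ∎

## Appendix C: Converse for First-Order Markov Sources

### C.1 A chain of polynomials

Set $a_0=r/4$ and $a_{i+1}=a_i2^{a_i}$. Then
$$a_h\ge\operatorname{tow}_h(r/4),\qquad \sum_{i\ge0}2^{1-a_i}\le\gamma. \tag{4}$$
Let $F_i$ be the field with $4^{a_i}$ elements. Let $\mathcal P_i$ be the set of formal polynomials over $F_i$ of degree at most $2^{a_i+1}$. Two distinct members of $\mathcal P_i$ agree on at most a fraction $2^{1-a_i}$ of $F_i$. The members with zero constant term number $|F_i|^{2^{a_i+1}}=|F_{i+1}|^2$. Fix a bijection between them and $F_{i+1}^2$.

Take independent uniform points $V_i=(\alpha_i,\beta_i)\in F_i^2$ for $i\ge0$, and put $S_0=V_0$. Let $S_{i+1}\in\mathcal P_i$ be the polynomial whose nonconstant part corresponds to $V_{i+1}$, with constant term $\tau_i$ chosen so that
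$$S_{i+1}(\alpha_i)=\beta_i .$$
We call $S_i$ *level* $i$. It determines the point $V_i$, which lies on the graph of $S_{i+1}$.

For fixed $V_{i+1}$, the map $(\alpha_i,\beta_i)\mapsto(\alpha_i,\tau_i)$ is a bijection. It follows that $\alpha_0,\tau_0,\dots,\alpha_i,\tau_i$ are independent, uniform, and jointly independent of $(V_k)_{k>i}$. We record three facts.

- **(a)** $S_i$ is uniform on a set of at least $2^{4a_i}$ elements, and $S_0$ consists of $r$ bits.
- **(b)** $\alpha_i$ is independent of $(S_k)_{k>i}$, because the latter is a function of $\tau_i$ and $(V_k)_{k>i}$. Also, $S_i$ is a function of $S_{i+1}$ and the fresh variables $\alpha_i,\tau_{i-1}$, with $\tau_{-1}$ omitted. Thus $\dots\to S_2\to S_1\to S_0$ is a Markov chain.
- **(c)** $(S_k)_{k\le i}$ and $(S_k)_{k\ge i+2}$ are independent, since they use disjoint sets of the $V_k$.

### C.2 A stationary process of symbols

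Take independent copies $(S^j_i)_{i\ge0}$ of the chain, one for each $j\ge1$. At time $t$, *slot* $n\ge0$ holds
$$\xi_t(n)=S^{\,t+n}_{\lceil n/\lambda\rceil}.$$
Thus chain $j$ descends one level every $\lambda$ frames and reaches level $0$ at time $j$.

The process $(\xi_t)$ is stationary, and it is Markov by (b). For each chain, the levels seen up to time $s$ exceed those seen from time $s+2\lambda$ onward by at least two. By (c), these two parts of the process are independent.

For $n\ge1$, slot $n$ at time $t$ and slot $n-1$ at time $t+1$ form a *link* of chain $t+n$. If the slots have the same level, the link is *intact* when their symbols are equal. Otherwise it is intact when the point determined by the second symbol lies on the graph of the first. All links of $\xi$ are intact.

**Lemma 2.** *Let $X_t$ be a function of $\xi_t$, and take any code with look-ahead $L$. Fix $h\ge0$, and compute symbols $\hat\xi_t(n)$, $n\le h\lambda$, from $\hat X_t$ by any rule. For $j>h\lambda$, let $\mathcal B_j$ be the event that some link of chain $j$ between times $j-h\lambda$ and $j$ is broken in $\hat\xi$. Let $I_j=I(S_h^j;M^{j-h\lambda}\mid K)$. Then*
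$$\Pr\big(\hat\xi_j(0)=\xi_j(0),\ \mathcal B_j^c\big)\le\gamma+\frac{I_j+1}{4a_h}.$$
*Moreover, $I_j\le R_1+\dots+R_{j-h\lambda}$ and $\sum_{h\lambda<j\le T}I_j\le R_1+\dots+R_T$.*

*Proof.* Drop the superscript $j$ and write $\hat S_i=\hat\xi_{j-i\lambda}(i\lambda)$. By (a) and Fano's inequality,
$$\Pr(\hat S_h=S_h)\le\frac{I_j+1}{4a_h}.$$

Suppose that $\mathcal B_j$ fails, $\hat S_0=S_0$ and $\hat S_h\ne S_h$. Then some $i<h$ has $\hat S_i=S_i$ and $\hat S_{i+1}\ne S_{i+1}$. Since the links are intact, both $\hat S_{i+1}$ and $S_{i+1}$ pass through $V_i$. So these two distinct polynomials agree at $\alpha_i$.

The polynomial $\hat S_{i+1}$ is a function of $K$ and of the source up to time
$$j-(i+1)\lambda+L=j-i\lambda-1 .$$
Up to that time, chain $j$ has shown only levels above $i$. By (b) and the independence of the chains, $\alpha_i$ is uniform and independent of $(\hat S_{i+1},S_{i+1})$. The event for index $i$ therefore has probability at most $2^{1-a_i}$. Summing with (4) gives the first claim.

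The bound on $I_j$ follows from (1). The variables $S_h^j$ are independent given $K$, so
$$\sum_jI_j\le I\big((S^j_h)_j;M^T\mid K\big)\le H(M^T\mid K).$$
Now apply (1) again. ∎

### C.3 Proofs of Theorem 3 and Corollary 1

The variable $\xi_t$ lies in a countable product of finite sets. Let $\iota$ be a continuous injection of this product into $[0,1]$. Writing $e_z$ for the standard basis vector indexed by $z$, define
$$X_t=\Big(\sqrt{\tfrac{1-\eta}2}\;e_{\xi_t(0)},\ \sqrt\eta\;\iota(\xi_t)\Big)\in\mathbb R^{2^r+1}. \tag{5}$$
The range $\mathcal X$ is compact and has diameter at most $1$. Since $X_t$ determines $\xi_t$, the source is stationary and Markov and satisfies (i).

*Proof of (ii).* The encoder $Y_j=\xi_j(0)$ leaves only the last coordinate unknown, so $D_j^*\le\eta/4$.

With look-ahead $\lambda$, send $V_0^1,\dots,V_0^{1+\lambda}$ at time $1$ and $V_0^{t+\lambda}$ at each time $t\ge2$. The decoder draws its own independent copies of all $V_i^j$ with $i\ge1$ and runs the source construction. This is possible because $V_0^j$ enters only levels $0$ and $1$, so frame $t$ needs it only for $j\le t+\lambda$. The output has the exact law and agrees with the source in slot $0$. Hence $D_j\le\eta$.

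*Proof of (iii).* Obtain $\hat\xi_t$ by inverting (5) when $\hat X_t\in\mathcal X$, and give it a fixed value otherwise. Let $\mathcal N_j=\mathcal B_j\cup\{\hat X_j\notin\mathcal X\}$. Outside $\mathcal N_j$, a mismatch in slot $0$ costs at least $1-\eta$. By Lemma 2, for every $h\ge0$ and $j>h\lambda$,
$$D_j\ge(1-\eta)\Big(1-\Pr(\mathcal N_j)-\gamma-\frac{I_j+1}{4a_h}\Big). \tag{6}$$
The event $\mathcal N_j$ is determined by $\hat X^j$ and is null under the source law. Thus $\Pr(\mathcal N_j)\le d_{\rm TV}(P_{X^j},P_{\hat X^j})$. Together with (4) and the bound on $I_j$, this proves (iii). ∎

*Proof of Corollary 1.* The upper bound is Theorem 2. For the lower bound, take $\eta=1/16$ and a feasible code with total rate $B$. Then $D_T\le9/32$ and $\gamma\le1/8$, so Theorem 3(iii) gives
$$\frac{B+1}{4\operatorname{tow}_h(r/4)}\ge1-\frac18-\frac3{10}>\frac12 .$$
Hence $B\ge\operatorname{tow}_h(r/4)$. ∎

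## Appendix D: Worst-Case RDP Tradeoff

Write $\nu=\log^*R$.

### D.1 Proof of Theorem 4

*Lower bound.* Use the source (5) and take $h=\nu+1$, so that $4a_h\ge\operatorname{tow}_{\nu+1}(1)\ge2^R$. The event $\mathcal N_j$ is a union of $\lceil h\lambda/w\rceil$ events, each determined by one window and null under the source law. Therefore
$$\Pr(\mathcal N_j)\le\lceil h\lambda/w\rceil P .$$
By Lemma 2, the average of $I_j$ is at most $R$. Average (6), subtract $2D_j^*\le\eta/2$, and let $\eta\downarrow0$. This gives (2).

At $P=P_R$, the right side of (2) tends to $1-\gamma-x$. A constant source shows that $\mathcal E\ge0$. The lower limit follows.

*Upper bound.* Fix $\epsilon\in(0,1)$ and take $R$ large. Set
$$u=\lambda r+\lceil\log(1/\epsilon)\rceil+5,\qquad h=\nu-\log^*u-2,\qquad G=\lceil w/P_R\rceil=\lceil\lambda\nu/x\rceil .$$
Then $\operatorname{tow}_h(u)\le\operatorname{tow}_{\nu-2}(1)<\log R$.

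Add to the shared randomness an independent variable $\Theta$, uniform modulo $G$. Cut the video into groups after every frame $t\equiv\Theta\pmod G$. Send all reference messages. Apply the code of Appendix B to the first $(h+1)\lambda$ frames of each group, or to the whole group if it is shorter. Generate any remaining frames of the group from the source's conditional law given these initial frames, evaluated at their reconstructions. Each frame carries at most $r+\log R\le R$ bits.

Given $\Theta$, every group has its exact law, so 0-PLF-FMD holds. A window contains a cut with probability at most $w/G\le P_R$, and otherwise has its exact law. The window loss is therefore at most $P_R$.

Frames coded by Appendix B have $D_j-2D_j^*\le\epsilon$, and the others have $D_j\le1$. The excess distortion is at most
$$\epsilon+\Big(1-\frac{(h+1)\lambda}{G}\Big)_+\longrightarrow\epsilon+(1-x)_+ .$$
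This bound is uniform over sources and reference encoders. Let $\epsilon\downarrow0$. ∎

### D.2 Proof of Theorem 5

*Upper bound.* Use the preceding code with $x=1$ and $\epsilon=1/32$. Its windows lie in $\mathcal X^{w+1}$, whose squared diameter is at most $w+1$. Hence $W_2^2\le(w+1)\,d_{\rm TV}\le(w+1)P_R$.

*Lower bound.* Let $h=\nu+1$ and $H=h\lambda$. Put $\omega_0=15/16$ and $\omega_n=1/(16H)$ for $1\le n\le H$. Consider the finite-alphabet source
$$X_t=\big(\sqrt{\omega_n/2}\;e_{\xi_t(n)}\big)_{0\le n\le H}.$$
It has diameter at most $1$, and the encoder $Y_j=\xi_j(0)$ has $D_j^*\le1/32$. A code with excess distortion at most $1/16$ thus has average distortion at most $1/8$.

Define $\hat\xi_t(n)$ by rounding block $n$ of $\hat X_t$ to the nearest scaled basis vector. If the result differs from a symbol $z$, the squared distance from that block to $\sqrt{\omega_n/2}\,e_z$ is at least $\omega_n/4$. In particular, the average of $\Pr(\hat\xi_j(0)\ne\xi_j(0))$ is at most $(1/8)/(15/64)=8/15$.

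Suppose every window has $W_2^2\le P$. Then $(\hat X_t,\hat X_{t+1})$ can be coupled to a true pair of frames at expected squared distance at most $P$. All links of the true pair are intact. Each broken link of $\hat\xi$ therefore contributes at least $1/(64H)$ to the squared distance. Distinct links use disjoint blocks, so the expected number of broken links between times $t$ and $t+1$ is at most $64HP$.

Each link belongs to exactly one chain, so the average of $\Pr(\mathcal B_j)$ is at most $64HP$. Averaging Lemma 2 gives
$$\frac7{15}\le64HP+\gamma+(R+1)2^{-R}\le64HP+\frac18+\frac1{120}.$$
Hence $P\ge1/(192H)$. ∎

## Appendix E: Zooming Gaussian Scene

### E.1 Converse

Fix an octave $k<m-L$. Put $\mu=m-1-k\ge L$ and $c'=c2^k$, so that $c'2^{\mu-L}=N$. For $m\le t\le T$, let
$$O_t=(A_{v_tu})_{|u|=k}\in\mathbb R^{c'}$$
be the normalized octave $k$ of $X_t$. Define $\hat O_t$ from $\hat X_t$ in the same way. Both are standard Gaussian vectors.

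The vector $O_t$ first appears in the finest octave of frame $t-\mu$, at position $b_{t-\mu}\cdots b_{t-1}$. For a path $p\in\{0,1\}^{T-1}$, let $\hat O_t(p)$ be the normalized block at position $p_{t-\mu}\cdots p_{t-1}$ in the finest octave of $\hat X_{t-\mu}$. By 0-PLF-JD, almost surely some path $p$ satisfies
$$\hat O_t=\hat O_t(p)\qquad\text{for all }m\le t\le T. \tag{7}$$

*Step 1: information available when the decoder commits.* Let $\Gamma_t=(A_v)_{|v|=t-1+k}$ and
$$\mathcal G_t=\sigma\big(K,\,b^{t-1},\,\Gamma^{t-1},\,M^{t-\mu}\big).$$
Set $C=(K,\Gamma^{t-1},b^{t-\mu+L-1})$ and $J=(b_{t-\mu+L},\dots,b_{t-1})$.

The look-ahead constraint makes $J$ uniform and independent of $(C,\Gamma_t,M^{t-\mu})$. Given $C$, the index $J$ selects $O_t$ from $2^{\mu-L}$ disjoint blocks of $\Gamma_t$. These blocks are independent standard Gaussian vectors, so their mutual informations with $M^{t-\mu}$ sum to at most that of $\Gamma_t$. Hence
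$$
\begin{aligned}
I(O_t;\mathcal G_t)=I(O_t;M^{t-\mu}\mid C,J)
&\le2^{-(\mu-L)}I(\Gamma_t;M^{t-\mu}\mid C)\\
&\le\frac{c'}N\,I(\Gamma_t;M^T\mid K,\Gamma^{t-1},b).
\end{aligned}
$$
Here $b$ is the whole camera path. Its bits outside $C$ may be added to the conditioning because they are independent of $(C,\Gamma_t,M^{t-\mu})$. The chain rule now gives
$$\sum_{t=m}^TI(O_t;\mathcal G_t)\le\frac{c'}N\,H(M^T\mid K). \tag{8}$$

*Step 2: the decoder's choice of path.* For $0\le a<1$, let $\Lambda(o,\hat o)$ be the density of $\mathcal N(a\hat o,(1-a^2)I)$ relative to $\mathcal N(0,I)$, evaluated at $o$. Let $\pi_t$ be the conditional density of $O_t$ given $\mathcal G_t$, relative to $\mathcal N(0,I)$ and evaluated at $O_t$. It exists by (8), and $\mathbb E\log\pi_t=I(O_t;\mathcal G_t)$.

For fixed $p$, the vector $\hat O_t(p)$ is $\mathcal G_t$-measurable. The ratio $\Lambda(O_t,\hat O_t(p))/\pi_t$ is therefore $\mathcal G_{t+1}$-measurable, with conditional mean at most $1$ given $\mathcal G_t$. The product of these ratios has mean at most $1$. Summing over $p$ and using (7),
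$$\mathbb E\prod_{t=m}^T\frac{\Lambda(O_t,\hat O_t)}{\pi_t}\le2^T .$$
Jensen's inequality and (8) yield
$$\sum_{t=m}^T\mathbb E\log\Lambda(O_t,\hat O_t)\le T+\frac{c'}NH(M^T\mid K). \tag{9}$$

*Step 3: distortion.* Let $\chi_T$ be the mean of $\mathbb E\langle O_t,\hat O_t\rangle/c'$ over $m\le t\le T$. The left side of (9) equals
$$(T-m+1)\,c'\Big(-\tfrac12\log(1-a^2)+\frac{a(\chi_T-a)}{1-a^2}\log e\Big).$$
If $0\le a<\limsup_T\chi_T$, then (1) and (9) imply $-\frac12\log(1-a^2)\le\rho+1/c'$. Since $c'\ge c$,
$$\limsup_T\chi_T\le\sqrt{1-2^{-2(\rho+1/c)}} .$$
Octave $k$ contributes $\sigma_k^2(2-2\chi_T)$ to the mean distortion of frames $m,\dots,T$. Summing over $k<m-L$ proves Theorem 6(i). ∎

### E.2 Achievability

We use the following consequence of the strong functional representation lemma [18]. Given shared randomness, a channel whose input and output have mutual information $I$ can be simulated exactly with a prefix-free message of expected length at most $I+\log(I+1)+5$.

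We apply it to blocks of coefficients and the channel
$$\hat A=aA+\sqrt{1-a^2}\,A',\qquad a=\sqrt{1-2^{-2\rho}},$$
where $A'$ is independent standard Gaussian noise. The output is standard Gaussian. Each coordinate has mutual information $\rho$ and squared error $\Delta(\rho)$.

*Proof of (ii).* Since $m\ge2$, the frames $X^{t+L}$ almost surely determine $b^{t+L-1}$. The encoder sends these camera bits as they become known, at an average cost of one bit per frame.

At time $t$, it also simulates the channel on the $N$ coordinates of the finest octave whose indices extend $v_{t+L}$, using fresh shared randomness. The decoder draws all other new coefficients independently and displays its own scene along the true camera path. Given the path, this scene is i.i.d. standard Gaussian, so 0-PLF-JD holds.

For $t\ge m$ and $k<m-L$, octave $k$ of frame $t$ first appeared at time $t'=t-(m-1-k)\le t-L$. Its indices extend $v_t$ and hence $v_{t'+L}$, so it was encoded. It contributes $\sigma_k^2\Delta(\rho)$ to the distortion. Every other octave contributes at most $2\sigma_k^2$.

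*Proof of (iii).* In each frame, simulate the channel on the fewer than $c2^{k_0}$ coordinates in octaves $k<k_0$. Draw the remaining coordinates independently. ∎

## Appendix F: Limitations

Corollary 1 and Theorems 4 and 5 are worst-case statements. The hard sources hold very large amounts of faint information in each frame. When a frame has only $b$ bits, lossless coding caps the rate at $b$. The limit in Theorem 4 is approached extremely slowly, although (2) holds at every rate. We determine the height of the tower exactly, but for fixed $L$ and $\epsilon$ we determine its top entry only up to a constant factor. Theorem 6 exhibits the mechanism at ordinary frame sizes, in an idealized model. We have not measured the effect on natural video.
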